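# The Optimal Robustness Radius of Narrow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network of constant width can memorize any finite dataset, but it cannot always do so robustly. Its first layer discards dimensions, which can bring differently labeled points together. Egosi, Yehudai and Shamir (2025) asked whether the robustness radius that survives a linear reduction of $N$ points to $k$ dimensions must depend on the input dimension $d$. We answer this question. With $n=\min\{d,N-1\}$ and $2\le k<n$, the worst-case ratio of radius to class separation is $\sqrt{k/n}\,(n/N^2)^{1/k}$, up to a factor $O((\log N)^{1/k})$. This factor is an absolute constant once $k\ge\log\log N$, and in a range of parameters we also find the leading constant. The formula improves polynomially on both known bounds. It exceeds the guarantee for random projections by $n^{1/k}$, and we attain it with a polynomial-time local search on a Newtonian energy. Networks of width exactly $k$ achieve this radius when all the points are separated. When only the classes are separated, one more neuron per layer suffices and is sometimes necessary.

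## 1 Introduction

Deep networks need very little width to fit data: a constant number of neurons per layer is enough to memorize any $N$ separated points (Park et al., 2021; Vardi et al., 2022). Robust memorization asks for more, namely that the network output the correct label on a whole ball around each point (Li et al., 2022; Yu et al., 2024). Here width matters. A first layer with $k<d$ neurons is constant along a subspace of dimension at least $d-k$. If a translate of this subspace meets two balls with different labels, no later layer can repair the damage.

How large can the balls be? Egosi et al. (2025) measured their radius relative to the distance between classes. They showed that width $w$ can always attain a ratio of order $d^{-1/2}N^{-2/(w-6)}$, and that for $w<d$ it cannot always attain more than $O(N^{-2/w})$. They left open whether a robust linear reduction to $k$ dimensions must lose a factor depending on $d$. They identified this as the missing step toward a full characterization of width against Euclidean robustness.

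Kim et al. (2025) later proved a second upper bound, $\sqrt{w/n}$, where $n=\min\{d,N-1\}$. It has the right order when $w\ge\log N$. For a fixed width and $d\le N^{4/w}$, however, it adds nothing, and the gap of order $\sqrt d$ remains.

In this work we show that neither side of this gap is the truth. For $k=1$ and $k=2$ the dimension plays no role. For $k\ge3$ the radius decays as $n^{-(1/2-1/k)}$.

### 1.1 Our Contributions

We first analyze the linear problem, and then determine how much of the answer a narrow network can realize.

- We construct datasets on which every linear map to $\mathbb R^k$ has robustness ratio $O\big(\sqrt{k/n}\,(n\log N/N^2)^{1/k}\big)$ (Section 3).

- We give a randomized polynomial-time algorithm that attains the ratio $\Omega\big(\sqrt{k/n}\,(n/N^2)^{1/k}\big)$ on every dataset (Section 4). The two bounds agree up to a factor $1+o(1)$ when $\log\log N\ll k\ll\log(N/n)$.

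- We show that on every dataset with distinct labels, the best network of width $w\ge2$ is exactly as robust as the best linear map to $\mathbb R^w$ (Section 5.1).

- With repeated labels, width $k+1$ matches every linear map to $\mathbb R^k$, and we show that the extra neuron cannot be dropped. For fixed odd $w\ge3$ and fixed $d>w$, the optimal ratio is $\Theta(N^{-2/(w-1)})$. The known upper bound $N^{-2/w}$ is not attained at any fixed width $w\ge2$ (Section 5.2).

### 1.2 Related Work

*Robust memorization.* The closest works are those of Egosi et al. (2025) and Kim et al. (2025). Both obtain their negative results on width by examining the first layer, as we do in Section 3. Kim et al. (2025) mainly study the number of parameters. We study width and leave the depth unrestricted.

*Random projections.* The factor $N^{2/k}$ is familiar from random embeddings into low dimensions (Matoušek, 1990), and the positive result of Egosi et al. (2025) also uses a random projection. The underlying quantity is the probability that a random subspace passes near a given point. Balcan et al. (2023) bound it by a Beta function in their analysis of random-subspace adversaries, and Lemma A.1 is a form of the same calculation.

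*Plank theorems and energy minimization.* Keeping given unit vectors long under a map to $\mathbb R$ or to $\mathbb C$ is the subject of the plank theorems of Bang (1951) and Ball (2001). We use them for $k\le2$, and Theorem 4.1 is a counterpart for $k\ge3$. Its proof draws on two earlier ideas. Plank theorems can be proved by optimizing a product of distances (Ortega-Moreno, 2021), and minimizers of Newtonian energy on a sphere are well separated (Dahlberg, 1978).

*Topology of narrow networks.* Hanin and Sellke (2017) proved that width $k+1$ is necessary and sufficient to approximate all continuous functions of $k$ variables. We use their theorem, and Section 5.1 adapts their device of cutting thin caps from a convex region. Olah (2014) and Johnson (2019) observed that networks no wider than their input behave like homeomorphisms, and Olah gave linked classes as an obstruction. Section 5.2 makes this obstruction quantitative.

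## 2 Preliminaries and Problem Setting

*Notation.* Norms of vectors are Euclidean, balls are closed, and logarithms are natural. A *contraction* is a matrix of operator norm at most one. A *frame* is a matrix with orthonormal rows. By the singular value decomposition, for every $k\times n$ contraction $A$ with $k\le n$ there is a $k\times n$ frame $A'$ with $\|A'x\|\ge\|Ax\|$ for all $x$.

A *network* is a composition of affine maps and coordinatewise ReLUs that begins and ends with an affine map. It has width $w$ if every hidden layer has at most $w$ neurons.

### 2.1 Robust Memorization and Linear Reduction

A dataset $D$ consists of distinct points $x_i\in\mathbb R^d$ with positive integer labels $y_i$, not all equal. Its separation is $\Delta=\min_{y_i\ne y_j}\|x_i-x_j\|$.

**Definition 1 (Robustness ratios).** Let $\rho_w(D)$ be the supremum of all $\rho$ for which some network of width $w$ equals $y_i$ on the ball of radius $\rho\Delta/2$ around $x_i$, for every $i$. Let
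$$\lambda_k(D)=\max_A\ \min_{y_i\ne y_j}\frac{\|A(x_i-x_j)\|}{\Delta},$$
where $A$ ranges over $k\times d$ contractions. Write $\rho(N,d,w)$ and $\lambda(N,d,k)$ for the infima of these quantities over datasets of at most $N$ points in $\mathbb R^d$.

Throughout, $n=\min\{d,N-1\}$. The differences $x_i-x_j$ span at most $n$ dimensions, and $\lambda_k(D)$ does not depend on the ambient space. We may therefore study $\lambda$ in $\mathbb R^n$. It equals one for $k\ge n$.

**Lemma 2.1.** For every dataset and every $w\ge2$, we have $\lambda_{w-1}(D)\le\rho_w(D)\le\lambda_w(D)$.

*Proof.* If $\rho<\lambda_{w-1}(D)$, an optimal contraction maps balls with different labels to disjoint compact subsets of $\mathbb R^{w-1}$. Lemma A.2 labels these images with a network of width $w$.

Conversely, take a network of width $w$, and let $\Pi$ be the orthogonal projection onto the row space of its first layer. If $\rho\ge\lambda_w(D)$, then for some pair with $y_i\ne y_j$ the vector $v=\Pi(x_j-x_i)$ has norm at most $\rho\Delta$. The points $x_i+v/2$ and $x_j-v/2$ lie in the two balls and receive the same output. ∎

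### 2.2 The Critical Radius

Let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$. For $2\le k<n$, define
$$W=\frac{\omega_k\,\omega_{n-k}}{\omega_n}=\frac{\Gamma(\frac n2+1)}{\Gamma(\frac k2+1)\,\Gamma(\frac{n-k}2+1)},\qquad \Lambda_k=\Big(\frac{n}{WN^2}\Big)^{1/k}.$$
Lemma A.1 gives $(n/k)^{k/2}\le W\le(en/k)^{k/2}$. Hence
$$e^{-1/2}\sqrt{\frac kn}\Big(\frac n{N^2}\Big)^{1/k}\ \le\ \Lambda_k\ \le\ \sqrt{\frac kn}\Big(\frac n{N^2}\Big)^{1/k}.\tag{1}$$

For small $t$, a random frame shrinks a given unit vector below length $t$ with probability about $Wt^k$. A union bound succeeds while the expected number of such pairs is below one. At $t=\Lambda_k$ the expected number is of order $n$. Our results say that about $n$ collisions can always be removed, and that in the worst case not many more can.

## 3 Negative Results for Linear Reduction

Our hard dataset places one class on the unit sphere and the other in a small ball at its center. The two classes produce about $N^2$ difference vectors, and we show that every frame nearly annihilates one of them.

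**Theorem 3.1.** Let $2\le k<n$ and $0<\eta\le1/4$, and suppose that $N\ge(120/\eta)^k\,n\log N$. There is a dataset $D$ of at most $N$ points in $\mathbb R^n$, with two labels, such that
$$\lambda_k(D)\le e^{5\eta}\,(270k^2\log N)^{1/k}\,\Lambda_k.$$

*Proof.* Let $m=\lfloor N/2\rfloor\ge N/3$. Independently draw $a_1,\dots,a_m$ uniformly from the ball of radius $\eta$ about the origin, and $b_1,\dots,b_m$ uniformly from the unit sphere. These are the two classes, so $\Delta\ge1-\eta$. Define $T$ and $\delta$ by
$$T=5nk\log N,\qquad \delta^k=\frac{4(k+1)\,e^{7\eta^2k}\,T}{m^2W}.$$
Since $2e^{7\eta^2}\le3.1$, the assumption on $N$ gives
$$mW\Big(\frac{2\delta}\eta\Big)^k=\frac{4(k+1)T}{m}\Big(\frac{2e^{7\eta^2}}\eta\Big)^k\le60k(k+1)\Big(\frac{3.1}{120}\Big)^k\le\frac14.\tag{2}$$
In particular, $T\le m/8$ and $\delta\le\frac\eta2W^{-1/k}\le\frac\eta2\sqrt{k/n}$.

Fix a $k\times n$ frame $A$. Scan $a_1,\dots,a_m$ in order. Keep $a_i$ if $\|Aa_i\|\le2\eta\sqrt{k/n}$ and $Aa_i$ is more than $2\delta$ from the image of every point kept so far. Since $\mathbb E\|Aa_i\|^2\le\eta^2k/n$, the first condition fails with probability at most $1/4$. By Lemma A.1(b) and (2), the second fails with conditional probability at most $1/4$. By Hoeffding's inequality, at least $m/4$ points are kept, except with probability $e^{-m/8}\le e^{-T}$.

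Condition on such an outcome. The $\delta$-balls around the kept images are disjoint, and every point $y$ in them satisfies $\|y\|^2\le6.25\,\eta^2k/n\le1/2$. For such $y$,
$$(1-\|y\|^2)^{(n-k-2)/2}\ge(1-\|y\|^2)^{n/2}\ge e^{-n\|y\|^2}\ge e^{-7\eta^2k}.$$
We also have $1-k/n\ge1/(k+1)$. By Lemma A.1(c), each $Ab_j$ therefore lands in one of these balls with probability at least
$$\frac m4\cdot\frac{W\delta^ke^{-7\eta^2k}}{k+1}=\frac Tm.$$
All $m$ of them miss with probability at most $e^{-T}$. Thus, except with probability $2e^{-T}$, some pair satisfies $\|A(a_i-b_j)\|\le\delta$.

The frames have an $\eta\delta$-net in operator norm, consisting of frames, of size at most $(3/(\eta\delta))^{nk}$. We have $1/\eta\le N$ and $1/\delta\le(N^2W)^{1/k}\le1.2N^{3/2}$, so this size is at most $N^{4nk}$. With probability at least $1-2N^{-nk}\ge1/2$, every frame in the net has a pair as above. Since $\|a_i-b_j\|\le2$, on this event
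$$\min_{i,j}\|A(a_i-b_j)\|\le(1+2\eta)\delta\quad\text{for every frame }A.\tag{3}$$
Hence $\lambda_k(D)\le(1+2\eta)\delta/(1-\eta)$. The theorem follows from the bounds $\delta^k\le270k^2e^{7\eta^2k}(\log N)\Lambda_k^k$ and $(1+2\eta)e^{7\eta^2}/(1-\eta)\le e^{5\eta}$. ∎

When $N$ is too small for Theorem 3.1, a packing argument takes its place. This gives a bound for all parameters.

**Theorem 3.2.** There is an absolute constant $C$ such that, for all $2\le k<n$, some dataset $D$ of at most $N$ points in $\mathbb R^n$ has $\lambda_k(D)\le C(\log N)^{1/k}\Lambda_k$. If $n\ge9\log N$, its labels can be taken to be distinct.

*Proof.* *Case 1: $N\ge480^kn\log N$.* The first claim is Theorem 3.1 with $\eta=1/4$. For the second, use the same random points. Two of the $a_i$ are within $1/8$ of each other with probability at most $2^{-n}$. For two of the $b_j$ the probability is at most $e^{-n/3}$, by the standard cap bound $\Pr[\langle b,u\rangle\ge t]\le e^{-nt^2/2}$ for a unit vector $u$. If $n\ge9\log N$, all pairs are therefore $1/8$ apart with probability at least $1-1/N$. This event and (3) hold together with positive probability. Now give each point its own label.

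*Case 2: $N<480^kn\log N$.* Let $S=\min\{\lfloor N/n\rfloor,\lfloor(n-1)/2\rfloor\}\ge1$. Take the $N'=nS$ points $e_i+e_{i+s}$, for $i\in\mathbb Z_n$ and $1\le s\le S$, with distinct labels. They are at least $\sqrt2$ apart.

For any frame $A$, the mean of $\|Ax\|^2$ over these points is at most $4k/n$. So at least $N'/2$ of the images, and in particular at least two, lie in the ball of radius $R=\sqrt{8k/n}$ about the origin. Let $t\le2R$ be the least distance between these images. Comparing volumes gives $(N'/2)(t/2)^k\le(2R)^k$, and so
$$\lambda_k(D)\le8\sqrt{k/n}\,(2/N')^{1/k}.$$
Since $\log N\le\sqrt N$, the case assumption gives $N\le480^{2k}n^2$. Thus $N'\ge\min\{N/2,n^2/4\}\ge N/(4\cdot480^{2k})$. Using the case assumption again, $1/N'\le4\cdot480^{3k}\,n\log N/N^2$. Now apply (1). ∎

## 4 Positive Results for Linear Reduction

We now show that the radius $\Lambda_k$ can be reached on every dataset. Given unit vectors $v_1,\dots,v_M\in\mathbb R^n$ and $k\ge3$, define the energy of a frame by
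$$\Phi(A)=\sum_{i=1}^M\|Av_i\|^{-(k-2)}.$$
We choose this exponent because of Newton's shell theorem. If $y\in\mathbb R^k\setminus\{0\}$ and $z$ is uniform on the sphere of radius $r\ge0$ about the origin of $\mathbb R^k$, then
$$\mathbb E\|y+z\|^{-(k-2)}=\max\{\|y\|,r\}^{-(k-2)}.\tag{4}$$

Algorithm 1 tilts the frame so that the shortest image moves in a random direction. The other images move too, possibly just as far, but by (4) this does not raise their expected energy. The only cost comes from renormalizing the frame, and it is of second order in the step size.

> **Algorithm 1: RepairProjection$(v_1,\dots,v_M;\tau)$**
>
> 1. Draw uniformly random $k\times n$ frames $A$ until $\Phi(A)\le2kMW/n$.
> 2. **While** $t:=\min_i\|Av_i\|<\tau$:
>    - Let $v$ be a vector $v_i$ attaining the minimum, and set $u=(v-A^\top Av)/\sqrt{1-t^2}$.
>    - Draw $z$ uniformly from the sphere of radius $r=2t/\sqrt{1-t^2}$ in $\mathbb R^k$.
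>    - Set $A'=(I+zz^\top)^{-1/2}(A+zu^\top)$. If $\Phi(A')<\Phi(A)$, replace $A$ by $A'$.
> 3. **Return** $A$.

**Theorem 4.1.** Let $3\le k<n\le M$, let $v_1,\dots,v_M$ be unit vectors in $\mathbb R^n$, and let
$$\tau=\Big(\frac n{16k^3MW}\Big)^{1/k}.$$
Algorithm 1 stops after $O(Mk\log n)$ iterations in expectation. It returns a frame with $\|Av_i\|\ge\tau$ for all $i$.

*Proof.* Write $s=k-2$. By rotation invariance and Lemma A.1(c), a random frame has $\mathbb E\Phi=kMW/n$. Step 1 therefore takes at most two draws in expectation. From then on, $\Phi\le2kMW/n$.

Consider one iteration. We have $t>0$ because $\Phi$ is finite. Also $\tau^k\le1/W\le(k/n)^{k/2}$, so $1-t^2\ge1-k/n\ge1/(k+1)$.

The vector $u$ has unit length and satisfies $Au=0$. Thus $(A+zu^\top)(A+zu^\top)^\top=I+zz^\top$, which shows that $A'$ is a frame and that
$$\|A'v_i\|\ge\frac{\|Av_i+\langle u,v_i\rangle z\|}{\sqrt{1+r^2}}.$$
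By (4), we have $\mathbb E\|Av_i+\langle u,v_i\rangle z\|^{-s}\le\|Av_i\|^{-s}$ for every $i$. For the chosen vector $v$ we have $\langle u,v\rangle r=2t$, so its term drops from $t^{-s}$ to $(2t)^{-s}\le t^{-s}/2$. Setting $\gamma=t^{-s}/(2\Phi(A))$, we obtain
$$\mathbb E\Phi(A')\le(1+r^2)^{s/2}(1-\gamma)\,\Phi(A)\le e^{sr^2/2-\gamma}\,\Phi(A).$$

We now compare the two terms in the exponent. Since $t<\tau$,
$$\frac{sr^2}2\le2(k-2)(k+1)t^2\le2k^2t^2,\qquad \frac\gamma2=\frac{t^2}{4t^k\Phi(A)}\ge t^2\,\frac{16k^3MW/n}{8kMW/n}=2k^2t^2.$$
Moreover $\gamma\ge1/(2M)$, because $t^{-s}$ is the largest term of $\Phi(A)$. Therefore $\mathbb E\Phi(A')\le e^{-1/(4M)}\Phi(A)$. Keeping the better of $A$ and $A'$ only lowers the energy further.

Let $I_j$ indicate that a $j$th iteration is executed, and let $\Phi_j$ be the energy after it. By induction, $\mathbb E[I_j\Phi_j]\le(2kMW/n)\,e^{-j/(4M)}$. Every frame has $\Phi\ge M$, so $\Pr[I_j=1]\le2We^{-j/(4M)}$. The expected number of iterations is thus $O(M\log(2W))=O(Mk\log n)$. ∎

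For $k\le2$ we use two known results. For any $M$ unit vectors $v_i$, there is a real unit vector $z$ with $|\langle z,v_i\rangle|\ge1/M$ for all $i$ (Bang, 1951). There is also a complex unit vector $z$ with $|\langle z,v_i\rangle|\ge1/\sqrt M$ for all $i$ (Ball, 2001). We can now answer the question of Egosi et al. (2025).

**Theorem 4.2.** We have $\lambda(N,d,1)\ge2/N^2$ and $\lambda(N,d,2)\ge\sqrt2/N$ for every $d$. For all $2\le k<n$,
$$(2k)^{-3/k}\,\Lambda_k\ \le\ \lambda(N,d,k)\ \le\ C(\log N)^{1/k}\,\Lambda_k,$$
where $C$ is an absolute constant and $(2k)^{-3/k}\ge1/8$. If $N\to\infty$ with $\log\log N=o(k)$ and $k=o(\log(N/n))$, then $\lambda(N,d,k)=(1+o(1))\Lambda_k$. This last statement also holds when only two labels are allowed.

*Proof.* Take the normalized differences of all pairs of points, repeating some if necessary to obtain $M=\binom N2$ vectors. Then $n\le M\le N^2/2$.

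Bang's theorem gives the bound for $k=1$. For $k=2$, the real and imaginary parts of Ball's vector are the rows of a contraction. This gives the bound $\sqrt2/N$, which equals $\Lambda_2$. For $k\ge3$, Theorem 4.1 applies with $\tau^k\ge(2k)^{-3}\Lambda_k^k$.

The upper bound is Theorem 3.2. For the last claim, apply Theorem 3.1 with $\eta=120(n\log N/N)^{1/k}$, which tends to zero. ∎

## 5 From Linear Maps to Networks

Lemma 2.1 transfers Theorem 4.2 to networks at the price of one neuron per layer.

**Corollary 5.1.** For $3\le w<n$,
$$\Lambda_{w-1}/8\ \le\ \rho(N,d,w)\ \le\ C(\log N)^{1/w}\Lambda_w.$$
If also $w\ge\sqrt{\log N}$, then $\rho(N,d,w)=\Theta\big(\sqrt{w/n}\,(n/N^2)^{1/w}\big)$ with absolute constants.

*Proof.* The first claim is immediate. By (1), $\Lambda_w/\Lambda_{w-1}=O(N^{2/(w(w-1))})$. Both this ratio and $(\log N)^{1/w}$ are bounded when $w\ge\sqrt{\log N}$. ∎

For example, let $d=\lfloor N^a\rfloor$ with $0<a\le1$, and ask for the ratio $N^{-b}/\sqrt d$. Suppose that $(2-a)/b$ exceeds two and is not an integer. Then for large $N$ the least sufficient width is $\lceil(2-a)/b\rceil$ or one more. The rest of this section examines when the extra neuron is needed.

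### 5.1 Distinct Labels Need No Extra Neuron

Width $w$ is too small to approximate all continuous functions on $\mathbb R^w$. It is nevertheless enough to tell disjoint balls apart.

**Theorem 5.2.** If $D$ has distinct labels and $w\ge2$, then $\rho_w(D)=\lambda_w(D)$. Consequently, for $2\le w<n$ and $n\ge9\log N$, the infimum of $\rho_w(D)$ over such datasets of at most $N$ points in $\mathbb R^d$ lies between $\Lambda_w/8$ and $C(\log N)^{1/w}\Lambda_w$.

*Proof.* Let $\rho<\lambda_w(D)$. An optimal contraction maps the robustness balls into pairwise disjoint balls of equal radius in $\mathbb R^w$. Lemma 5.3 (below) maps these to disjoint compact subsets of $\mathbb R^{w-1}$, and Lemma A.2 labels those with width $w$. The reverse inequality is Lemma 2.1. The second claim follows from Theorems 3.2 and 4.2. ∎

The last step can assign any labels. The positive result therefore covers arbitrary labelings, provided that $\Delta$ is taken to be the least distance between any two points.

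**Lemma 5.3.** Let $w\ge2$, and let $B_1,\dots,B_N$ be disjoint balls of radius $\sigma$ in $\mathbb R^w$. There is a network $G:\mathbb R^w\to\mathbb R^{w-1}$ of width $w$ such that the sets $G(B_i)$ are disjoint.

*Proof.* We build a smooth map with this property, and then approximate it by pushing points along its level curves.

*A smooth map.* Write points as $p=(\xi,\zeta)\in\mathbb R^{w-1}\times\mathbb R$. After a rotation, the centers $p_i=(\xi_i,\zeta_i)$ have distinct $\xi_i$. Choose $\sigma'>\sigma$ so that the concentric balls $B_i'$ of radius $\sigma'$ are still disjoint. Let $\chi$ be smooth and nondecreasing, equal to some $\theta\in(0,1)$ on $[0,\sigma^2]$ and to $1$ on $[\sigma'^2,\infty)$. Define
$$F(p)=\xi_i+\chi(\|p-p_i\|^2)(\xi-\xi_i)\ \text{ on }B_i',\qquad F(p)=\xi\ \text{ elsewhere}.$$
For small $\theta$, the compact sets $F(B_i)$ are disjoint.

On $B'_i$, the derivative of $F$ in $\xi$ is $\chi I+2\chi'\cdot(\xi-\xi_i)(\xi-\xi_i)^\top$, which is positive definite. So there is a unique smooth vector field $v$ with last coordinate $-1$ and $DF\cdot v=0$. It equals $(0,-1)$ outside the balls $B'_i$. Hence, for a small fixed $\beta>0$, the function $h(p)=\zeta+\beta\|\xi\|^2$ satisfies $\nabla h\cdot v\le-1/2$ everywhere.

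Fix $t_1<t_0$ such that $t_1<h<t_0$ on all the $B_i'$. Let $\varepsilon\in(0,1)$ be small, with $(t_0-t_1)/\varepsilon$ an integer. Implicit constants below do not depend on $\varepsilon$.

*One layer.* Given a level $t$ and $g\in\mathbb R^{w-1}$, let $q=(g,\,t-\beta\|g\|^2)$. The function $\ell(p)=h(p)-\beta\|\xi-g\|^2$ is affine, with gradient $\nabla h(q)$. The *cut* at $(t,g)$ is the map
$$p\mapsto p+\kappa\,v(q),\qquad \kappa=\frac{\max\{0,\ \ell(p)-t+2\varepsilon\}}{|\nabla h(q)\cdot v(q)|}.$$
Use as coordinates $\ell$ and $w-1$ independent linear functionals that vanish on $v(q)$. The cut replaces $\ell$ by $\min\{\ell,t-2\varepsilon\}$ and fixes the other coordinates. On a bounded set it is therefore computed by one hidden layer of $w$ neurons.

Suppose that $h(p)\le t$ and $\kappa>0$. Then $\kappa\le4\varepsilon$, $h(p)>t-2\varepsilon$ and $\beta\|\xi-g\|^2<2\varepsilon$. Along the segment traveled, $\|\xi-g\|=O(\sqrt\varepsilon)$, so $\nabla h\cdot v(q)\le-1/4$ for small $\varepsilon$. The cut thus lowers $h$ by at least $\kappa/4$, and it leaves $h\ge\ell=t-2\varepsilon$.

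It follows that, as long as cuts at levels $t\in[t_1,t_0]$ are applied only to points with $h\le t$, a point starting in some $B_i$ accumulates
$$\textstyle\sum\kappa\le4(t_0-t_1+2).\tag{5}$$
Since $v$ is bounded, the point stays in a ball $\Omega$ that does not depend on $\varepsilon$.

*The sweep.* Choose a finite $\frac12\sqrt{\varepsilon/\beta}$-net of the projection of $\Omega$ to $\mathbb R^{w-1}$. For $t=t_0,t_0-\varepsilon,\dots,t_1+\varepsilon$, perform a round consisting of the cuts at $(t,g)$ for all $g$ in the net, in any order.

We claim that a point which starts a round with $h\le t$ ends it with $h\le t-\varepsilon$. Otherwise it accumulates $\sum\kappa<4\varepsilon$ in the round, and so it moves by $O(\varepsilon)$. For the net point $g$ nearest to its starting position, we then have $\beta\|\xi-g\|^2\le\varepsilon$ throughout the round. Just after the cut at $(t,g)$ we have $\ell\le t-2\varepsilon$, and hence $h\le t-\varepsilon$. Since $h$ never increases, this is a contradiction.

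Each segment traveled lies within $O(\sqrt\varepsilon)$ of the corresponding point $q$, where $DF(q)v(q)=0$. So $F$ changes by $O(\kappa\sqrt\varepsilon)$ along it. By (5), the total change in $F$ is $O(\sqrt\varepsilon)$. At the end $h\le t_1$, so the point is outside all the $B_i'$, where $F=\xi$.

Let $G$ output the final $\xi$. Then $\|G-F\|=O(\sqrt\varepsilon)$ on every $B_i$, which proves the lemma for small $\varepsilon$. ∎

### 5.2 Repeated Labels Can Need an Extra Neuron

Balls with the same label may overlap and cover a sphere, and spheres with different labels may be linked. This makes networks of width $w$ polynomially less robust than linear maps to $\mathbb R^w$.

**Theorem 5.4.** Fix $d>w\ge2$, and let $\alpha=(2+1/\lfloor w/2\rfloor)/w$. As $N\to\infty$,
$$\Omega(N^{-2/(w-1)})\ \le\ \rho(N,d,w)\ \le\ O(N^{-\alpha}),$$
and the upper bound uses only two labels. We have $\alpha>2/w$ for every $w$, and $\alpha=2/(w-1)$ for odd $w$.

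*Proof.* The lower bound follows from Lemma 2.1 and Theorem 4.2. For the upper bound we work in $\mathbb R^{w+1}$. Put $p=\lfloor w/2\rfloor$ and $q=w-1-p$, and note that $\alpha\ge1/p$. For a large $m$, let $r=m^{-\alpha}$ and $h=1/\lceil m^{\alpha-1/p}\rceil$.

For each axis $j$, write $\mathbb R^{w+1}=\mathbb R^{p+1}\times\mathbb R^q\times\mathbb R$ with coordinate $j$ placed last. Define
$$S_j=\partial\big([-h,h]^{p+1}\big)\times\{0\}\times\{0\},\qquad T_{j,g}=\partial\big((g+[0,3]e_1)\times[-2,2]^q\big)\times\{1\}.$$
Here $\partial$ denotes relative boundary, and $g$ ranges over $h\mathbb Z^{p+1}\cap[-1,1]^{p+1}$. These sets are topological spheres of dimensions $p$ and $q$.

Cover $S_j$ by balls of radius $r$ centered on it, and give the centers label $1$. Do the same for each $T_{j,g}$ with label $2$. The number of points is
$$O\big((h/r)^p+h^{-(p+1)}r^{-q}\big)=O\big(m+m^{\alpha w-(p+1)/p}\big)=O(m),$$
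so we may take $m=\Theta(N)$. Translate the $w+1$ configurations far apart, so that $\Delta\ge1$. We omit these translations from the notation.

Suppose that a network $f$ of width $w$ is correct on all these balls. Its first layer has a nonzero kernel vector $u$. Scale it so that $\|u\|_\infty=u_j=1$ for some $j$, and write $u=(u',u'',1)$ in the coordinates for that $j$. Then $f=1$ on $S=S_j+u$. Choose $g$ with $\|g-u'\|_\infty\le h/2$, so that $f=2$ on $T=T_{j,g}$.

Both $S$ and $T$ lie in the hyperplane $x_j=1$, which we identify with $\mathbb R^w$. The solid cube bounded by $S$ meets $T$ only at the point $(g,u'')$. This point is interior to the cube and to a facet of $T$, and the intersection is transversal. So $S$ and $T$ have linking number $\pm1$, and $S$ cannot be contracted to a point in $\mathbb R^w\setminus T$.

On the other hand, restrict $f$ to this hyperplane and pad every hidden layer to exactly $w$ neurons. Perturb the hidden weight matrices to be invertible, and replace each ReLU by a leaky ReLU of small positive slope. The result has the form $\ell\circ H$, where $H$ is a homeomorphism of $\mathbb R^w$ and $\ell$ is affine. For small perturbations it is below $3/2$ on $S$ and above $3/2$ on $T$. Then $H^{-1}(\{\ell<3/2\})$ is a contractible set that contains $S$ and avoids $T$, a contradiction.

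Hence $\rho_w(D)\le2r=O(N^{-\alpha})$. ∎

## 6 Discussion and Conclusion

We have determined how the robustness radius of a linear reduction depends on the number of points, the input dimension and the target dimension. The dependence on the input dimension begins at three output coordinates, and it is milder than the analysis of random projections suggests. Narrow ReLU networks achieve the linear optimum exactly when all points are separated, and with one additional neuron per layer in general.

Some finer questions remain open. For $k=o(\log\log N)$, our two bounds on $\lambda$ differ by an unbounded factor of order $(\log N)^{1/k}$. When $N<480^kn\log N$, our hard dataset uses many labels, and two labels may allow a larger radius. Finally, with repeated labels and $w=o(\sqrt{\log N})$, the required width is in general determined only to within one neuron. In fixed dimension, Theorem 5.4 settles every odd width $w\ge3$. For even widths it leaves the exponent between $2(w+1)/w^2$ and $2/(w-1)$.

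## Appendix A: Technical Lemmas

The first lemma collects the classical volume estimates used in Sections 2–4.

**Lemma A.1.** Let $2\le k<n$, and let $A$ be a $k\times n$ frame.

(a) We have $(n/k)^{k/2}\le W\le(en/k)^{k/2}$.

(b) If $a$ is uniform in the unit ball of $\mathbb R^n$, then $\Pr[\|Aa-y\|\le t]\le Wt^k$ for all $y\in\mathbb R^k$ and $t\ge0$.

(c) If $b$ is uniform on the unit sphere of $\mathbb R^n$, then $Ab$ has density
$$\Big(1-\frac kn\Big)\frac W{\omega_k}\,(1-\|y\|^2)^{(n-k-2)/2}$$
on the unit ball of $\mathbb R^k$. Moreover, $\mathbb E\|Ab\|^{-(k-2)}=kW/n$.

*Proof.* (a) Put $\nu=n/2$ and $\mu=k/2\ge1$. Convexity of $\log\Gamma$ gives $\Gamma(\nu+1)/\Gamma(\nu+1-\mu)\le\nu^\mu$. Together with $\Gamma(\mu+1)\ge(\mu/e)^\mu$, this is the upper bound. The function $\psi=(\log\Gamma)'$ is concave, so
$$\partial_\nu\log W=\psi(\nu+1)-\psi(\nu+1-\mu)\ge\mu\big(\psi(\nu+1)-\psi(\nu)\big)=\mu/\nu.$$
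Integrating from $\nu=\mu$, where $W=1$, gives the lower bound.

(b) Every section of the unit ball by a fiber of $A$ has volume at most $\omega_{n-k}$. So $Aa$ has density at most $\omega_{n-k}/\omega_n=W/\omega_k$.

(c) The law of $Ab$ is rotation invariant, and $\|Ab\|^2$ has the $\mathrm{Beta}(\frac k2,\frac{n-k}2)$ distribution. This gives the density. In polar coordinates, the expectation equals
$$\Big(1-\frac kn\Big)Wk\int_0^1r(1-r^2)^{(n-k-2)/2}\,dr=\frac{kW}n.\qquad∎$$

The second lemma turns uniform approximation into exact labels.

**Lemma A.2.** Let $k\ge1$, and let $K_1,\dots,K_L$ be disjoint compact subsets of $\mathbb R^k$, some possibly empty. There is a network of width $k+1$ that equals $y$ on $K_y$ for every $y$.

*Proof.* Every continuous real function on a cube in $\mathbb R^k$ is a uniform limit of networks of width $k+1$ (Hanin and Sellke, 2017, Theorem 1). By Tietze's extension theorem, some such network therefore has an output $z$ with $|z-y|\le1/4$ on $K_y$.

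To round this output, set $g_1=1$ and
$$g_{c+1}=\min\big\{c+1,\ \max\{g_c,\ 2z-c-\tfrac12\}\big\}.$$
On $K_y$, the quantity $2z-c-\frac12$ is at least $c+1$ if $y>c$, and at most $y$ if $y\le c$. By induction $g_c=\min\{c,y\}$, so $g_L=y$. Each maximum or minimum takes one layer of two neurons, one of which carries $z>0$. ∎
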